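# The Price of Counting Each Irrep Once: Sharp Generalization Bounds for Equivariant Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An equivariant layer repeats each of its Fourier parameters once for every dimension of an irreducible representation. The PAC-Bayesian bound of Behboodi, Cesa and Cohen measures a layer by a norm that counts each parameter only once. We ask how many samples are needed when this norm is the only constraint. For any compact group and any number of channels, we bound the Rademacher complexity by $6BR\sqrt{\mu L\log L/m}$. Here $B$ bounds the input, $R$ bounds the product of the $L$ layer norms, $m$ is the sample size, and $\mu$ is the largest multiplicity of an irreducible representation inside a single channel. For group convolutions, $\mu$ is the largest irreducible degree, and at fixed depth the bound is optimal up to a constant for every finite group, in the worst case over activations. For Pauli groups, a single average-pooled ReLU neuron attains it up to a factor $\mu^{o(1)}$, because it can locally decode a Reed–Muller code.

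## 1 Introduction

Norm-based bounds explain generalization through the size of the weights. For an equivariant layer there are two natural ways to measure this size. By Schur's lemma, each parameter attached to an irreducible representation (irrep) $\psi$ occurs $\dim_\psi$ times in the Fourier form of the weight matrix. The Frobenius norm counts every occurrence. The analysis of [BCC22] leads instead to

$$\|W\|_H^2:=\sum_{\psi,i,j}\frac{\|\widehat W(\psi,i,j)\|_F^2}{\dim_\psi},$$

which counts each parameter once. We call it the *Fourier norm*. It is the quantity penalized by weight decay on the Fourier parameters.

For abelian groups the two norms agree within a factor $\sqrt2$. For other groups the Fourier norm can be far smaller, and [BCC22] point to the division by $\dim_\psi$, and to large irreps generally, as possible sources of better generalization. Their bound also contains a factor that grows with the multiplicities, so it does not show whether the saving is real.

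Without symmetry, bounded Frobenius norms suffice for generalization at any width [NTS15, GRS18]. We ask the corresponding question: *do bounded Fourier norms suffice, and if not, what must be paid in addition?*

**Contributions.** Bounded Fourier norms do not suffice. The additional factor is at most the multiplicity $\mu$ inside one channel, and it is paid once for the whole network. Repeating channels costs nothing, and neither do large irreps in multiplicity-free channels. The proof uses a PAC-Bayesian prior supported on contractions and needs no perturbation analysis.

We give two lower bounds. The first determines the worst-case complexity of group convolutional networks for every finite group. The second uses one ReLU neuron on one irrep, and rules out every margin bound that is polynomial in the inverse margin and has exponent less than one in the irrep degree. We also show that this neuron does save almost a logarithmic factor.

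## 2 Related Works

**Equivariant networks.** Our models include group convolutional and steerable networks [CW16, CW17]. The closest results are [BCC22], which adapts [NBS18] to the Fourier domain, and [BC25]. The latter proves dimension-free Rademacher bounds for one hidden layer, with a matching lower bound, and a multilayer bound for group convolutions. Its norms for group convolutions amount to Frobenius norms of the full matrices, and its lower bound does not grow with the group. Related upper bounds cover invariant Barron functions [YZ25] and equivariant quantum models [RCE+26]. VC dimension and memorization capacity are studied in [PS22, SLS24, DFG26]. We know of no earlier lower bound that grows with the irrep degree at fixed Fourier norm.

**Norm-based capacity.** Our treatment of channels and our use of exponential moments follow the peeling arguments of [NTS15, GRS18]. Spectral norms alone do not give width-independent bounds [VSS22], but that construction uses unstructured matrices. In ours the whole matrix is the orbit of one vector. Reading labels from a packing with a fixed Lipschitz function is an idea from [MS23], which we make invariant using max filters [CIMP22].

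**Tools.** Bounding a supremum of linear forms through posteriors with prescribed means is a known PAC-Bayesian device; see [AC11]. We apply it with Hua's Poisson kernel [Hua63]. The Gaussian chain rule of [Mau16] could serve instead, but loses a constant factor per layer. Decoding polynomials along lines goes back to [BF90], and locally decodable codes were used for lower bounds in Banach space geometry in [BNR12]. Our logarithmic saving is a Gaussian analogue of the subsampling argument of [KT00].

## 3 Background

### 3.1 Preliminaries and notation

Inputs satisfy $\|x\|\le B$, and labels lie in $\{\pm1\}$. The true loss is $\mathcal L(f)=\mathbb P(yf(x)\le0)$, and $\hat{\mathcal L}_\gamma(f)$ is the fraction of the $m$ training points with $yf(x)\le\gamma$. The letters $c,C$ denote positive absolute constants, and logarithms are natural. With independent uniform signs $\epsilon_i$, put

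$$\mathfrak R_m(\mathcal F)=\sup_{x_1,\dots,x_m}\mathbb E\sup_{f\in\mathcal F}\frac1m\sum_{i=1}^m\epsilon_if(x_i).$$

With probability $1-\delta$, every $f\in\mathcal F$ satisfies [MRT18, Chapter 5]

$$\mathcal L(f)\le\hat{\mathcal L}_\gamma(f)+\frac2\gamma\mathfrak R_m(\mathcal F)+\sqrt{\frac{\log(1/\delta)}{2m}}.\tag{1}$$

The class *shatters* $x_1,\dots,x_k$ *with margin* $\gamma$ if there is a threshold $\theta$ such that, for each $S\subseteq[k]$, some $f\in\mathcal F$ has $f(x_i)\ge\theta+\gamma$ for $i\in S$ and $f(x_i)\le\theta-\gamma$ for $i\notin S$. If in addition all functions vanish at $0$, then

$$\mathfrak R_m(\mathcal F)\ge\frac\gamma2\min\{1,\sqrt{k/m}\}.\tag{2}$$

For $m\le k$ this is immediate. Otherwise, repeat each point $r=\lfloor m/k\rfloor$ times, fill the sample with zeros, and use $\mathbb E|\epsilon_1+\dots+\epsilon_r|\ge\sqrt{r/2}$.

We use Gaussian and spherical concentration, the Gaussian Poincaré inequality, Dudley's entropy bound, and the variational inequality

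$$\mathbb E_Q\,g\le D(Q\|P)+\log\mathbb E_P\,e^{g}.\tag{3}$$

See [BLM13] for these standard tools.

### 3.2 Equivariant neural networks

Let $H$ be a compact group. Representations are finite-dimensional, real and orthogonal unless stated otherwise. The equivariant endomorphisms of an irrep $\psi$ are spanned by $c_\psi\in\{1,2,4\}$ orthogonal matrices $J_a$ with $\operatorname{Tr}(J_a^\top J_{a'})=\dim_\psi\delta_{aa'}$. Each block $\widehat W(\psi,i,j)$ of an equivariant map, from the $i$th to the $j$th copy of $\psi$, is a combination of the $J_a$. Thus $\|W\|_H$ is the Euclidean norm of all the coefficients. It satisfies $\|W\|_2\le\|W\|_H\le\|W\|_F$ (Supplementary A).

**Example.** Let a finite group $H$ act irreducibly on $\mathbb R^d$. A filter $w\in\mathbb R^d$ defines an equivariant map into the regular representation $\mathbb R^H$:

$$(W_wx)(h)=\sqrt{d/|H|}\,\langle hw,x\rangle.$$

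The matrix $W_w^\top W_w$ is symmetric and equivariant, hence scalar, and its trace is $d\|w\|^2$. Therefore $\|W_w\|_2=\|W_w\|_H=\|w\|$, while $\|W_w\|_F=\sqrt d\,\|w\|$. Apply ReLU and then the pooling map $z\mapsto|H|^{-1/2}\sum_hz(h)$, which has Fourier norm one. This gives the *equivariant neuron*

$$f_w(x)=\sqrt d\;\mathbb E_{h\in H}\max\{\langle hw,x\rangle,0\},\qquad\mathcal N=\{f_w:\|w\|\le1\}.\tag{4}$$

**General model.** The input representation $V_0$ is arbitrary. Hidden layer $l$ is the direct sum of $c_l$ copies of a nonzero representation $F_l$, called its *channel*. A fixed activation $\sigma_l:F_l\to F_l$ acts on each copy. It is equivariant, 1-Lipschitz and positively homogeneous, but need not be pointwise. The output is one trivial channel, $F_L=\mathbb R$. For $L\ge2$ and equivariant $W_l$, define

$$\mathcal F_R=\Big\{x\mapsto W_L\sigma_{L-1}(\cdots\sigma_1(W_1x))\;:\;\prod_{l=1}^L\|W_l\|_H\le R\Big\}.$$

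Let $\mu(F)$ be the largest multiplicity of a complex irrep in $F\otimes\mathbb C$, and set $\mu=\max_{1\le l\le L}\mu(F_l)$. This number depends on neither $V_0$ nor the $c_l$. For group convolutional networks, $F_l=\mathbb R^H$ in the hidden layers, so $\mu$ equals $b(H)$, the largest degree of a complex irrep of $H$.

## 4 Generalization bounds in Fourier norm

**Theorem 4.1 (Upper bound).** *For every compact group and every architecture as above,*

$$\mathfrak R_m(\mathcal F_R)\le6BR\sqrt{\frac{\mu L\log L}{m}}.$$

Together with (1), this is a margin bound with no dependence on width, group order or irrep dimensions other than through $\mu$. In the remaining theorems, $B=R=1$.

**Theorem 4.2 (Every finite group).** *Let $\mathfrak R_m^*(H,L)$ be the supremum of $\mathfrak R_m(\mathcal F_1)$ over all input representations, channel counts and activations of $L$-layer group convolutional networks. For every finite group $H$,*

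$$c\min\Big\{1,\sqrt{\frac{b(H)}m}\Big\}\le\mathfrak R^*_m(H,L)\le\min\Big\{1,\,6\sqrt{\frac{b(H)L\log L}{m}}\Big\}.$$

*Moreover, some architecture with an irreducible input and one channel per layer shatters at least $c\,b(H)$ points with margin $1/20$.*

The activation in this lower bound is built for the purpose. Nearly the same behaviour occurs with ReLU. For $d=2^r$, the real *Pauli group* $\mathcal P_d$ acts on functions $w:\mathbb F_2^r\to\mathbb R$ by

$$(hw)(u)=\pm(-1)^{\beta\cdot u}w(u+a),\qquad a,\beta\in\mathbb F_2^r.$$

It has order $2d^2$, and its elements span all $d\times d$ matrices. So this representation is irreducible over $\mathbb C$. The quotient by $\pm I$ is abelian and supplies the remaining $d^2$ irreps, which gives $b(\mathcal P_d)=d$.

**Theorem 4.3 (One ReLU neuron).** *Let $q\ge8$ and $d$ be powers of two, and let $n\ge8$ be an integer with $q^n\le d$. For $H=\mathcal P_d$, the class $\mathcal N$ shatters*

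$$k=\binom{n+q-2}{n-1}\ge\frac{q^{n-1}}{(n-1)!}$$

*unit vectors with margin $1/(8q)$. Consequently, for all large powers of two $d$ and all $m\ge d$,*

$$\mathfrak R_m(\mathcal N)^2\ge\frac dm\exp\big(-C\sqrt{\log d\,\log\log d}\big).$$

The loss relative to $d/m$ cannot be removed entirely.

**Theorem 4.4 (A logarithmic saving).** *For every finite group acting irreducibly on $\mathbb R^d$, with $d$ larger than an absolute constant, and every $m$,*

$$\mathfrak R_m(\mathcal N)^2\le C\,\frac dm\,\frac{(\log\log d)^2}{\log d}.$$

We outline the arguments first. A fixed contraction does not increase Gaussian complexity. We write each learned layer, slightly shrunk, as the mean of a random contraction whose law is close to one fixed prior (Section 4.1). Each layer then contributes only an additive KL term (Section 4.2). For the ReLU lower bound, the filter stores a codeword, the input specifies a parity check, and pooling averages over the translates of that check (Section 4.3). Theorems 4.2 and 4.4 are proved in Supplementary C and E.

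### 4.1 A PAC-Bayesian Prior on Contractions

For a compact subset $T$ of a Euclidean space and a standard Gaussian vector $\xi$, define

$$\Lambda(T)=\log\mathbb E\exp\sup_{z\in T}\langle\xi,z\rangle.$$

Taking the convex hull does not change $\Lambda$. We need the following variant of Slepian's comparison, proved in Supplementary B.

**Lemma 4.5.** *If $\phi$ is a 1-Lipschitz map between Euclidean spaces and $\phi(0)=0$, then $\Lambda(\phi(T))\le\Lambda(T)$.*

The next lemma is the main step.

**Lemma 4.6 (Layers as posterior means).** *Let $\mu(F),\mu(F')\le\mu$ and $0<\kappa<1$. There are a probability measure $P$ and linear contractions $M_U:F\to F'$, indexed by its sample points $U$, with the following property. For every equivariant $W:F\to F'$ with $\|W\|_H\le1$, some probability measure $Q_W$ satisfies*

$$\mathbb E_{U\sim Q_W}M_U=\kappa W,\qquad D(Q_W\|P)\le2\mu\log\frac1{1-\kappa^2}.$$

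*Proof.* We use Hua's Poisson formula [Hua63]. For $Z\in\mathbb C^{\mu\times\mu}$ with $\|Z\|_2<1$, let

$$p_Z(U)=\frac{\det(I-Z^*Z)^\mu}{|\det(I-Z^*U)|^{2\mu}},\qquad U\in\mathrm U(\mu).$$

The formula states that $\int g(U)p_Z(U)\,dU=g(Z)$ whenever $g$ is holomorphic near the closed spectral unit ball. Here $dU$ is Haar probability measure.

Taking $g=1$ and $g(U)=U_{ij}$ shows that $p_Z$ is a probability density with mean $Z$. Taking $g(U)=\operatorname{Tr}\log(I-Z^*U)$ and real parts shows that $\log|\det(I-Z^*U)|$ has mean $\log\det(I-Z^*Z)$. Hence

$$\int p_Z\log p_Z\,dU=-\mu\log\det(I-Z^*Z).\tag{5}$$

Fix orthonormal decompositions of $F\otimes\mathbb C$ and $F'\otimes\mathbb C$ into complex irreps $\chi$. By Schur's lemma, $W$ becomes $\bigoplus_\chi I_{\dim_\chi}\otimes W_\chi$, where each $W_\chi$ has at most $\mu$ rows and columns. Supplementary A gives

$$\|W_\chi\|_2\le1,\qquad\sum_\chi\|W_\chi\|_F^2\le2.$$

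Under $P$, draw an independent Haar matrix $U_\chi\in\mathrm U(\mu)$ for each $\chi$ that occurs in both spaces. Let $U_\chi^\circ$ be its upper left corner of the same shape as $W_\chi$, and put

$$M_Uz=\operatorname{Re}\Big[\Big(\bigoplus_\chi I_{\dim_\chi}\otimes U_\chi^\circ\Big)z\Big],\qquad z\in F,$$

where the real part is taken in $F'\otimes\mathbb C=F'+iF'$. This map is a contraction.

Under $Q_W$, draw the $U_\chi$ independently with densities $p_{\kappa W_\chi}$, after padding $W_\chi$ with zeros. The mean of $M_U$ is then $\kappa W$. By convexity, $-\log(1-\kappa^2s^2)\le-s^2\log(1-\kappa^2)$ for $s\in[0,1]$. Apply this to the singular values in (5) and sum over $\chi$. ∎

Irreps on which $W$ vanishes keep their prior and cost nothing. This is why the number of irreps does not enter the bound.

### 4.2 Peeling the Layers

*Proof of Theorem 4.1.* Fix $x_1,\dots,x_m$. Let $\mathcal B_l$ be the Fourier unit ball of equivariant maps $F_{l-1}\to F_l$, with $F_0=V_0$. Maps act on $m$-tuples entry by entry. Define compact convex sets $T_l\subset F_l^m$, all containing zero, by

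$$T_1=\{(Wx_i)_{i\le m}:W\in\mathcal B_1\},\qquad T_l=\operatorname{conv}\{W\sigma_{l-1}(z):W\in\mathcal B_l,\ z\in T_{l-1}\}.$$

*Removing the widths.* We claim that the preactivations of channel $j$ in layer $l$ have the form $a_{l,j}z_{l,j}$, where

$$z_{l,j}\in T_l,\qquad a_{l,j}\ge0,\qquad\sum_ja_{l,j}^2\le\prod_{r\le l}\|W_r\|_H^2.$$

The squared Fourier norm is additive over channel blocks, which proves the claim for $l=1$. For the next layer, with blocks $W_{ji}$, homogeneity gives the preactivation $\sum_ia_{l,i}W_{ji}\sigma_l(z_{l,i})$. It lies in $a_{l+1,j}T_{l+1}$ for $a_{l+1,j}=\sum_i\|W_{ji}\|_Ha_{l,i}$, and Cauchy–Schwarz completes the induction. In particular, $(f(x_i))_{i\le m}\in R\,T_L$ for all $f\in\mathcal F_R$.

*The first layer.* Put $N(\xi)=\sup_{z\in T_1}\langle\xi,z\rangle$. Let $E_\alpha$ run over the maps $V_0\to F_1$ that have one block equal to some $J_a$ and all other blocks zero. They form an orthonormal basis for the Fourier norm. Write $\Pi_\psi$ for the isotypic projection and $m_\psi(F_1)$ for the multiplicity of $\psi$ in $F_1$. Then

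$$\mathbb EN^2=\sum_i\sum_\alpha\|E_\alpha x_i\|^2=\sum_i\sum_\psi c_\psi m_\psi(F_1)\|\Pi_\psi x_i\|^2\le2\mu mB^2,$$

using Supplementary A. Since $N$ is $B\sqrt m$-Lipschitz, Gaussian concentration gives, for $\lambda>0$,

$$\Lambda(\lambda T_1)\le\lambda B\sqrt{2\mu m}+\lambda^2B^2m/2.\tag{6}$$

*The other layers.* Apply Lemma 4.6 with $\kappa^2=1-1/L$. For fixed $\xi$, every $W\in\mathcal B_l$ and every $z\in\lambda T_{l-1}$, inequality (3) yields

$$\langle\xi,\kappa W\sigma_{l-1}(z)\rangle\le2\mu\log L+\log\mathbb E_{U\sim P}\exp\sup_{z'\in\lambda T_{l-1}}\langle\xi,M_U\sigma_{l-1}(z')\rangle.$$

The right side does not depend on $W$ or $z$. Take the supremum, exponentiate, and average over $\xi$. For each $U$, Lemma 4.5 applies to $M_U\circ\sigma_{l-1}$. Thus, for all $\lambda>0$,

$$\Lambda(\kappa\lambda T_l)\le\Lambda(\lambda T_{l-1})+2\mu\log L.\tag{7}$$

*Conclusion.* By Jensen's inequality, (6) and (7),

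$$\kappa^{L-1}\,\mathbb E\sup_{z\in T_L}\langle\xi,z\rangle\le B\sqrt{2\mu m}+\frac{\lambda B^2m}2+\frac{2\mu(L-1)\log L}\lambda.$$

Optimize $\lambda$ and use $\kappa^{-(L-1)}\le\sqrt e$. A Rademacher average is at most $\sqrt{\pi/2}$ times the Gaussian one, so

$$\mathfrak R_m(\mathcal F_R)\le\sqrt{\frac{\pi e}2}\Big(\sqrt2+2\sqrt{(L-1)\log L}\Big)BR\sqrt{\frac\mu m}.$$

For $L\ge2$, Cauchy–Schwarz bounds the bracket by $\sqrt{4+2/\log2}\,\sqrt{L\log L}$. The resulting constant is less than 6. ∎

### 4.3 A ReLU Neuron as a Local Decoder

*Proof of Theorem 4.3.* Suppose first that $d=q^n$. Index coordinates by $\mathbb F_q^n$, and let $\operatorname{tr}:\mathbb F_q\to\mathbb F_2$ be the field trace. The sign characters in $\mathcal P_d$ are then $u\mapsto(-1)^{\operatorname{tr}(\beta\cdot u)}$. For a polynomial $p$ and a direction $v\ne0$, define the unit vectors

$$w(u)=d^{-1/2}(-1)^{\operatorname{tr}p(u)},\qquad x_v=q^{-1/2}\mathbf 1_{\mathbb F_qv}.$$

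There are $N=q^{n-1}$ lines $\ell=a_\ell+\mathbb F_qv$ in direction $v$. Substituting into (4) gives

$$f_w(x_v)=\frac1N\sum_\ell Y_\ell,\qquad Y_\ell=\frac1{2\sqrt q}\,\mathbb E_{\eta\in\mathbb F_q}\Big|\sum_{t\in\mathbb F_q}(-1)^{\operatorname{tr}(p(a_\ell+tv)+\eta t)}\Big|.\tag{8}$$

Changing the base point $a_\ell$ only changes the sign of the inner sum. Parseval's identity and Cauchy–Schwarz give $0\le Y_\ell\le1/2$.

Take $p=p_0+p_1$. The polynomial $p_0$ is homogeneous of degree $q-1$ and will store the labels. The polynomial $p_1$ is uniformly random among those of total degree at most $q-2$. It hides everything on a line except one parity, and ReLU detects that parity. The next two lemmas, proved in Supplementary D, make this precise.

**Lemma 4.7 (Restrictions to lines).** *Fix $p_0$ and $v$. Each function $t\mapsto\operatorname{tr}p(a_\ell+tv)$ is uniform among the functions $\mathbb F_q\to\mathbb F_2$ whose values sum to $\operatorname{tr}p_0(v)$. These $N$ functions are 4-wise independent.*

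**Lemma 4.8 (ReLU detects parity).** *Let $Z=\epsilon_1+\dots+\epsilon_q$ with $4\mid q$. There is $\Delta\ge1/(2\sqrt2\,q)$ such that, for $s=\pm1$,*

$$\frac1{2\sqrt q}\,\mathbb E\Big[|Z|\;\Big|\;\prod_t\epsilon_t=s\Big]=\theta-s\Delta,\qquad\theta=\frac{\mathbb E|Z|}{2\sqrt q}.$$

Adding $\operatorname{tr}(\eta t)$ preserves parity, because $\sum_tt=0$ in $\mathbb F_q$. Hence

$$\mathbb EY_\ell=\theta-(-1)^{\operatorname{tr}p_0(v)}\Delta.$$

By 4-wise independence, $\mathbb E\big(\sum_\ell(Y_\ell-\mathbb EY_\ell)\big)^4\le3N^2/16$. Markov's inequality gives

$$\mathbb P\Big(|f_w(x_v)-\mathbb Ef_w(x_v)|\ge\frac1{5q}\Big)\le\frac{118\,q^4}{N^2}.\tag{9}$$

There are $k$ monomials of total degree $q-1$. Their individual degrees are below $q$, so they are linearly independent as functions on $\mathbb F_q^n$. We can therefore fix $v_1,\dots,v_k$ at which the values of $p_0$ can be prescribed freely. By homogeneity, these vectors are nonzero and pairwise nonproportional, so $k\le(q^n-1)/(q-1)\le2N$.

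Given $S\subseteq[k]$, choose $p_0$ with $\operatorname{tr}p_0(v_i)=1$ exactly when $i\in S$. By (9), the probability of a deviation at some $v_i$ is at most

$$236\,q^{5-n}\le236/512<1.$$

Some $p_1$ therefore avoids all of them. Since $1/(2\sqrt2)-1/5>1/8$, the points $x_{v_i}$ are shattered with margin $1/(8q)$.

If $d=q^nd'$, use $w\otimes u_0$ and $x_v\otimes e_0$, where $u_0\in\mathbb R^{d'}$ is the constant unit vector and $e_0$ is a coordinate vector. A uniform element of $\mathcal P_d$ is a tensor product $h\otimes h'$ of independent uniform elements, and $|\langle h'u_0,e_0\rangle|=1/\sqrt{d'}$. The values in (8) are unchanged.

Finally, for large $d=2^r$, take $\log_2q=\lceil\sqrt{r\log r}\,\rceil$ and $n=\lfloor r/\log_2q\rfloor$. Then $d/(q^2n^n)\le k\le d$. For $m\ge d$, inequality (2) gives $m\,\mathfrak R_m(\mathcal N)^2\ge d/(256\,q^4n^n)$, and $\log(q^4n^n)=O(\sqrt{r\log r})$. ∎

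**Remarks on margin bounds.** Theorem 4.3 constrains uniform margin bounds however they are proved. Take $d=q^n$. Draw one of the $k$ shattered points uniformly, apply a random group element, and assign the label $+1$. Given $m\le k/2$ samples, let $S$ index the orbits seen, and let $w_S$ be the filter that realizes $S$. The two-channel network $f=f_{w_S}-f_{w_{[k]\setminus S}}$ satisfies

$$\hat{\mathcal L}_{1/(5q)}(f)=0,\qquad\mathcal L(f)\ge\tfrac12,\qquad\|W_l\|_2=\|W_l\|_H=\sqrt2\quad(l=1,2).$$

Given $\alpha<1$ and $\beta>0$, fix $n\ge8$ with $n-1>\alpha n+\beta$ and let $q\to\infty$. It follows that

$$O\big(b(H)^\alpha(\gamma^{-1}\log|H|)^\beta\big)$$

samples do not suffice, even when the depth, the channel counts, and all spectral and Fourier norms are bounded by two.

**Comparison to [BCC22] and [GRS18].** The main bound of [BCC22] contains a factor $M(l,\eta)$, which up to a logarithm is $\max_\psi m_{l-1,\psi}m_{l,\psi}c_\psi$, with multiplicities taken over whole layers. For the two-channel network above it is of order $d$, up to a logarithm. Its exponent in $d$ therefore cannot be lowered there.

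Between two hidden convolutional layers, that factor has order $c_{l-1}c_l\,b(H)^2$. The matrix concentration estimate in the supplement of [BCC22] is linear in the degree, but still grows with the number of channels. On $\mathcal F_R$, Theorem 4.1 needs only $b(H)$. The results remain incomparable for individual networks, since [BCC22] multiply spectral norms across layers and we multiply Fourier norms.

The bounds of [GRS18], and the multilayer bound of [BC25], scale with $\prod_l\|W_l\|_F$. On $\mathcal F_R$ this product can reach $b(H)^{(L-1)/2}R$. They therefore require $b(H)^{L-1}$ samples at fixed depth, norm and margin, where Theorem 4.1 requires $b(H)$.

## 5 Examples

The table lists some common channels. Converting Fourier norms to Frobenius norms multiplies the sample size by as much as the third column *for each hidden layer*. Theorem 4.1 multiplies it by the last column *once*.

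| Group | Channel | $\max\dim_\psi$ | $\mu$ |
|---|---|---|---|
| finite abelian | regular | at most 2 | 1 |
| $D_N$, $N\ge3$ | regular | 2 | 2 |
| $S_n$, $n\ge2$ | set features, $\mathbb R^n$ | $n-1$ | 1 |
| $S_n$, $n\ge4$ | graph features, $\mathbb R^{n\times n}$ | $\binom{n-1}2$ | 3 |
| $\mathrm{SO}(3)$ | signals on the sphere, degree $\le\ell$ | $2\ell+1$ | 1 |
| $\mathrm{SO}(3)$ | signals on the group, degree $\le\ell$ | $2\ell+1$ | $2\ell+1$ |
| $\mathcal P_d$ | regular | $d$ | $d$ |

For the band-limited channels, ReLU followed by orthogonal projection is an admissible activation. For sets, graphs and spherical signals, the bound is independent of the number of points, vertices or harmonics.

The Pauli groups also show that the cost follows $\mu$ when the irrep is held fixed. Write $\mathbb R^d=\mathbb R^\mu\otimes\mathbb R^{d/\mu}$ for a power of two $\mu\le d$, and let $K<\mathcal P_d$ translate the second factor. The filters $w\otimes u_0$ are fixed by $K$, so their features lie in the quotient channel $\mathbb R^{\mathcal P_d/K}$. By Frobenius reciprocity, the largest multiplicity in this channel is $\dim(\mathbb R^d)^K=\mu$. Theorems 4.1 and 4.3 then give

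$$m\,\mathfrak R_m^2=\mu^{1-o(1)}\qquad(m\ge\mu\to\infty)$$

for two-layer ReLU networks with this channel and $B=R=1$, uniformly in $d$.

## 6 Conclusion

Each Fourier parameter may be counted once, provided that the sample size is multiplied by the largest multiplicity inside a channel. For group convolutions this factor is necessary for every finite group, and for Pauli groups it is nearly necessary for one ReLU neuron.

These are worst-case results, and we make no claim about networks found by training. We have not optimized the dependence on depth, and the ReLU lower bound covers only Pauli groups. It reaches $d^{1-o(1)}$ points at margin $d^{-o(1)}$. At a fixed margin $1/(8q)$, our results place the number of shattered points only between orders $(\log d)^{q-1}$ and $d(\log\log d)^2/\log d$.

# Supplementary Material

## A Real and Complex Fourier Blocks

In terms of isotypic projections, $\|W\|_H^2=\sum_\psi\|W\Pi_\psi\|_F^2/\dim_\psi$. This shows that the norm is independent of the chosen decomposition, is at most $\|W\|_F$, and has a square that is additive over channel blocks.

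The top eigenspace of $W^\top W$ is invariant, so it contains a copy of some irrep $\psi$. Then $\|W\Pi_\psi\|_F^2\ge\dim_\psi\|W\|_2^2$, which proves $\|W\|_2\le\|W\|_H$.

The complexification of $\psi$ is $\chi$, $\chi\oplus\bar\chi$ or $\chi\oplus\chi$, according as $c_\psi=1,2$ or $4$. Distinct real irreps have no complex constituent in common. If $m_\chi$ is the multiplicity of $\chi$ in $F\otimes\mathbb C$, then $c_\psi m_\psi(F)$ equals $m_\chi$, $2m_\chi$ or $2m_\chi$, respectively. Hence

$$c_\psi m_\psi(F)\le2\mu(F).$$

Also $\|W\Pi_\psi\|_F^2=\sum_\chi\dim_\chi\|W_\chi\|_F^2$, summed over the distinct constituents of $\psi\otimes\mathbb C$. Since $\dim_\psi\le2\dim_\chi$, we obtain

$$\sum_\chi\|W_\chi\|_F^2\le2\|W\|_H^2,\qquad\max_\chi\|W_\chi\|_2=\|W\|_2\le\|W\|_H.$$

## B Proof of Lemma 4.5

By monotone convergence, we may assume $T=\{z_1,\dots,z_N\}$. For $\beta\ge1$, put

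$$G(x)=\Big(\sum_ie^{\beta x_i}\Big)^{1/\beta},\qquad p_i=\frac{e^{\beta x_i}}{\sum_je^{\beta x_j}}.$$

Differentiation gives $\partial_{ij}G=G\,(\beta p_i\delta_{ij}-(\beta-1)p_ip_j)$. Therefore

$$\sum_{i,j}\langle z_i,z_j\rangle\,\partial_{ij}G=G\Big(\sum_ip_i\|z_i\|^2+\frac{\beta-1}2\sum_{i,j}p_ip_j\|z_i-z_j\|^2\Big).$$

At any fixed $x$, replacing every $z_i$ by $\phi(z_i)$ does not increase the right side.

Let $X_i=\langle\xi,z_i\rangle$ and $Y_i=\langle\xi',\phi(z_i)\rangle$, with $\xi,\xi'$ independent. Gaussian integration by parts gives

$$\frac d{du}\,\mathbb EG(\sqrt uX+\sqrt{1-u}\,Y)=\frac12\sum_{i,j}\big(\langle z_i,z_j\rangle-\langle\phi(z_i),\phi(z_j)\rangle\big)\,\mathbb E\,\partial_{ij}G\ge0.$$

Thus $\mathbb EG(Y)\le\mathbb EG(X)$. As $\beta\to\infty$, $G(x)$ tends to $e^{\max_ix_i}$ and is dominated by $\sum_ie^{x_i}$. ∎

## C Proof of Theorem 4.2

The upper bound follows from Theorem 4.1 and $|f(x)|\le1$. By (2), it remains to prove the shattering statement.

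It suffices to treat $L=2$ with a pooling readout. Further layers can project onto the constant functions, which has Fourier norm one, and use the identity activation. If $b(H)$ is below an absolute constant, one shattered point is enough, and the maps $x\mapsto\pm x$ on a trivial input provide it. So assume $b(H)$ is large.

Let $V$ be a real irrep whose complexification contains an irrep of degree $b(H)$. Put $d=\dim V\ge b(H)$ and $k=\lfloor c_0d\rfloor$, where $c_0$ is a small absolute constant.

**Inputs with separated orbits.** We use [CHMN15, Theorem 8]: *every finite group $H$ has an abelian subgroup of index at most $b(H)^8$.* Call this subgroup $A$. Then $V$ is an orthogonal sum of $A$-invariant subspaces $V^{(r)}$ of dimension one or two. For a unit vector $y$ and any $a\in A$,

$$\langle x,ay\rangle\le\Phi_y(x):=\sum_r\|x^{(r)}\|\,\|y^{(r)}\|.$$

The function $\Phi_y$ is 1-Lipschitz. In both dimensions, a standard Gaussian vector satisfies $\mathbb E\|\xi^{(r)}\|\le\frac{\sqrt\pi}2\sqrt{\dim V^{(r)}}$. For $x$ uniform on the unit sphere and $d$ large, Cauchy–Schwarz gives

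$$\mathbb E\Phi_y(x)=\frac{\mathbb E\Phi_y(\xi)}{\mathbb E\|\xi\|}\le\frac{\sqrt\pi}2\,\frac{\sqrt d}{\mathbb E\|\xi\|}\le0.89.$$

By spherical concentration, $\mathbb P(\Phi_y(x)>0.9)\le2e^{-cd}$.

Draw $x_1,\dots,x_k$ independently from the sphere. Apply this estimate to $x=x_i$ and $y=gx_j$, for all $i\ne j$ and one $g$ in each right coset of $A$. The total failure probability is at most $2k^2d^8e^{-cd}<1$. We can thus fix unit vectors with

$$\langle x_i,hx_j\rangle\le0.9\qquad(i\ne j,\ h\in H).\tag{10}$$

**Nearly orthogonal layers.** The map $W_w^\top W_{w'}=d\,\mathbb E_h[hww'^\top h^{-1}]$ is equivariant. Expanding it in the basis $J_a$ gives

$$W_w^\top W_{w'}=\sum_{a=1}^{c_\psi}\langle w,J_aw'\rangle J_a.$$

Draw an independent uniform unit vector $w_S$ for each $S\subseteq[k]$. For $S\ne S'$, each coefficient exceeds $1/8$ in absolute value with probability at most $2e^{-cd}$. There are at most $4^{k+1}$ coefficients. For small $c_0$ and large $d$, we can therefore fix the filters so that

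$$\|W_{w_S}^\top W_{w_{S'}}\|_2\le\tfrac12\qquad(S\ne S').\tag{11}$$

**The activation.** Let $z_{S,i}=W_{w_S}x_i$, a unit vector in $\mathbb R^H$. Since each $W_{w_S}$ is an equivariant isometry, (10) and (11) imply

$$\langle z_{S,i},hz_{S',j}\rangle\le0.9\qquad\text{for all }h\in H\text{ and }(S,i)\ne(S',j).$$

Define

$$\varphi(z)=\max\{\langle z,hz_{S',j}\rangle:h\in H,\ S'\subseteq[k],\ j\in S'\},\qquad\sigma(z)=\varphi(z)\,|H|^{-1/2}\mathbf 1.$$

The map $\sigma$ is equivariant, 1-Lipschitz and positively homogeneous, and it is the same for all labelings. The network with first layer $W_{w_S}$, activation $\sigma$ and pooling belongs to $\mathcal F_1$. Its value at $x_i$ is $\varphi(z_{S,i})$, which equals $1$ if $i\in S$ and is at most $0.9$ otherwise. This is shattering with threshold $0.95$ and margin $1/20$. ∎

## D Proofs of the Decoding Lemmas

### D.1 Proof of Lemma 4.7

In $\mathbb F_q$, the sum $\sum_tt^j$ is $0$ for $0\le j\le q-2$ and $1$ for $j=q-1$. The coefficient of $t^{q-1}$ in $p(a+tv)$ is $p_0(v)$. Hence

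$$\sum_t\operatorname{tr}p(a+tv)=\operatorname{tr}p_0(v).$$

Let $\mathcal E$ be the space of functions $\mathbb F_q\to\mathbb F_2$ whose values sum to zero. Fix four distinct lines $\ell_j=a_j+\mathbb F_qv$. Restricting $\operatorname{tr}p_1$ to them defines an additive map into $\mathcal E^4$. It suffices to show that this map is onto, since it then sends the uniform distribution to the uniform distribution.

We first show that every $\varphi\in\mathcal E$ equals $\operatorname{tr}g$ for a univariate polynomial $g$ of degree less than $q/2$. Choose $\omega$ with $\operatorname{tr}\omega=1$, and interpolate $\omega\varphi$ by a polynomial of degree at most $q-1$. Its coefficient of $t^{q-1}$ is $\omega\sum_t\varphi(t)=0$.

For a monomial $\alpha t^j$ with $1\le j\le q-2$, we have $\operatorname{tr}(\alpha t^j)=\operatorname{tr}(\alpha^2t^{2j\bmod(q-1)})$. Doubling modulo $q-1$ rotates the $\log_2q$ binary digits of $j$. One of these digits is zero, and rotating it into the leading position gives an exponent less than $q/2$. Doing this for every nonconstant monomial produces $g$.

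Now choose an affine function $\tau$ on $\mathbb F_q^n$ with $\tau(a_1+tv)=t$. For $j=2,3,4$, choose an affine function $\lambda_j$ equal to $1$ on $\ell_1$ and $0$ on $\ell_j$. This is possible because $a_1-a_j\notin\mathbb F_qv$. The polynomial $(g\circ\tau)\lambda_2\lambda_3\lambda_4$ has degree at most $q/2+2\le q-2$ and is mapped to $(\varphi,0,0,0)$. The same construction applies to the other three lines, which proves surjectivity. ∎

### D.2 Proof of Lemma 4.8

The conditional mean of $|Z|$ is $\mathbb E|Z|+s\,\mathbb E\big[|Z|\prod_t\epsilon_t\big]$. Put $g(j)=|q-2j|$. The second difference $g(j+2)-2g(j+1)+g(j)$ equals $4$ at $j=q/2-1$ and vanishes elsewhere. Summing by parts twice, and using that $q/2-1$ is odd,

$$\mathbb E\Big[|Z|\prod_t\epsilon_t\Big]=2^{-q}\sum_j(-1)^j\binom qjg(j)=-2^{-(q-2)}\binom{q-2}{q/2-1}.$$

The inequality $4^{-j}\binom{2j}j\ge1/(2\sqrt j)$ shows that the absolute value is at least $1/\sqrt{2q}$. Divide by $2\sqrt q$. ∎

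## E Proof of Theorem 4.4

By homogeneity and the contraction principle, we may assume $\|x_i\|=1$. Let $y_i=\sqrt d\,h^{-1}x_i$ for uniform $h$. Irreducibility gives

$$\mathbb Ey_i=0,\qquad\mathbb Ey_iy_i^\top=I,\qquad\|y_i\|^2=d.$$

In particular, $f_w(x_i)=\frac12\mathbb E|\langle w,y_i\rangle|$. For $t>0$, put

$$\varphi_{i,t}(w)=\mathbb E\cos(t\langle w,y_i\rangle),\qquad\rho(t)=\mathbb E\sup_{\|w\|\le1}\sum_i\epsilon_i\varphi_{i,t}(w).$$

Replacing $\varphi_{i,t}$ by $1-\varphi_{i,t}$ does not change $\rho(t)$. From $|z|=\frac2\pi\int_0^\infty(1-\cos tz)\,t^{-2}\,dt$ we obtain

$$\mathbb E\sup_{\|w\|\le1}\sum_i\epsilon_if_w(x_i)\le\frac1\pi\int_0^\infty\frac{\rho(t)}{t^2}\,dt.\tag{12}$$

If functions $u_i$ on the unit ball of $\mathbb R^d$ are bounded by $a$ in absolute value and are $K$-Lipschitz, then Dudley's bound and the volumetric covering estimate give

$$\mathbb E\sup_w\sum_i\epsilon_iu_i(w)\le Ca\sqrt{md\log(2+K/a)}.\tag{13}$$

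Let $\tau=\sqrt{(\log d)/2}$. We split the integral at $1/\tau$ and $\tau$.

**Low and high frequencies.** On the unit ball, isotropy shows that $1-\varphi_{i,t}$ is bounded by $t^2/2$ and is $t^2$-Lipschitz. On all of $\mathbb R^d$, the function $\varphi_{i,t}$ is bounded by $1$ and is $t$-Lipschitz. So (13) gives

$$\rho(t)\le C\sqrt{md}\,\min\big\{t^2,\sqrt{\log(2+t)}\big\}.\tag{14}$$

**Middle frequencies.** Let $1/\tau\le t\le\tau$. We show that $\varphi_{i,t}(w)$ can be recovered from a very noisy copy of $w$. Put $s=\tau/t$, let $\zeta\sim N(0,s^2I/d)$, and define $g_i=d^{1/4}\varphi_{i,t}$. Given $y_i$, the variable $t\langle\zeta,y_i\rangle$ is a centered Gaussian of variance $\tau^2$, and $e^{-\tau^2/2}=d^{-1/4}$. Together with the Gaussian Poincaré inequality, this gives

$$\mathbb E_\zeta\,g_i(w+\zeta)=\varphi_{i,t}(w),\qquad\operatorname{Var}_\zeta\,g_i(w+\zeta)\le\frac{\tau^2}{\sqrt d}.$$

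Let $\bar g_i$ be $g_i$ clipped to $[-2,2]$, and write

$$\varphi_{i,t}(w)=\mathbb E_\zeta\,\bar g_i(w+\zeta)+r_i(w).$$

For $|a|\le1$ we have $|g_i-\bar g_i|\le(g_i-a)^2$. Taking $a=\varphi_{i,t}(w)$ yields $|r_i|\le\tau^2/\sqrt d$. The function $r_i$ is also $d^{1/4}\tau$-Lipschitz. By (13), the remainders contribute to $\rho(t)$ at most

$$C\tau^2\sqrt{m\log d}\le C'\sqrt{md}/\tau^2\le C'(t/\tau)\sqrt{md}.$$

For the main term, apply (3) with the law of $\zeta$ as prior and the law of $w+\zeta$ as posterior. The divergence is at most $d/(2s^2)$. Jensen's inequality and $|\bar g_i|\le2$ give

$$\mathbb E\sup_w\sum_i\epsilon_i\,\mathbb E_\zeta\,\bar g_i(w+\zeta)\le\inf_{\lambda>0}\Big(\frac d{2s^2\lambda}+2\lambda m\Big)=\frac{2t}\tau\sqrt{md}.$$

Hence $\rho(t)\le C(t/\tau)\sqrt{md}$ on $[1/\tau,\tau]$. Using (14) outside this interval, the right side of (12) is at most

$$C\sqrt{md}\,\Big(\frac1\tau+\frac{\log\tau}\tau+\frac{\sqrt{\log\tau}}\tau\Big)\le C'\sqrt{md}\,\frac{\log\log d}{\sqrt{\log d}}.$$

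Dividing by $m$ and squaring proves the theorem. ∎
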